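# The Shift in the Hypermetric Inequalities Costs up to $(\frac12+o(1))\,k^{3/2}$ Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract** Lower bounds on the interference in a radio network with $k$ frequencies can be computed from the semidefinite relaxation of the minimum $k$-partition problem. Eisenblätter attributed their quality to the fact that this relaxation satisfies each hypermetric inequality up to a shift of at most $k/8$. We ask what the shifts amount to when the inequalities are taken together.

Let $k\ge3$ and let the weights be nonnegative. We show that the bound from all unshifted hypermetric inequalities for $m\ge k(1+\sqrt k)/2$ frequencies never exceeds the semidefinite bound for $k$ frequencies. This threshold is exact if $k$ is a power of 4 and asymptotically exact as $k\to\infty$, even for unweighted graphs. If both relaxations use $k$ frequencies and each bound is measured by its distance from the expected cost of a random plan, their worst-case ratio is $(k/16)^{1/3}+O(1)$. For the standard linear relaxation, one additional frequency suffices. Without it, the worst-case ratio of the linear to the semidefinite bound is, for fixed $k$, doubly exponential in the number of vertices.

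## 1 Introduction

Nearby transmitters of a cellular network disturb each other when they share a frequency. Distributing $k$ frequencies so that the total disturbance is least is the MINIMUM K-PARTITION problem. Large instances are handled by heuristics, and lower bounds are needed to judge the resulting plans. Eisenblätter [5] obtained such bounds for GSM networks from the semidefinite relaxation of [7, 10].

### 1.1 The Price of the Shift

The explanation offered in [5] for the quality of these bounds is polyhedral. The semidefinite relaxation violates no hypermetric inequality of the $k$-partition polytope by more than $k/8$. For the triangle and clique inequalities, which make up the standard linear relaxation, the violation is below $\frac12$.

These estimates concern one inequality at a time, whereas a lower bound combines many inequalities. We therefore ask what the shift costs in total, and we measure the cost in spectrum. A lower bound decreases as frequencies are added.

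> How many frequencies must be granted before the bound from the unshifted inequalities is sure to have dropped to the semidefinite bound for $k$ frequencies?

It is not obvious that this number is bounded independently of the size of the network.

### 1.2 Known Comparisons

The linear and the semidefinite relaxation are in general incomparable [5]. The effect of adding valid inequalities to the latter has been studied computationally [17] and on highly symmetric graphs [3]. Rounding it with additional colors is considered in [14].

On an unweighted graph, the semidefinite bound vanishes exactly when Szegedy's lower bound [19] on the chromatic number is at most $k$, see [15]. Semidefinite coloring bounds have been strengthened by triangle inequalities [4, 12] and by inequalities on a clique and one further vertex [16]. Both families are hypermetric, so our question also asks how far such cuts can raise Szegedy's bound. We know of no earlier worst-case answer in terms of $k$.

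The exponent $\frac32$ in our answer is familiar from orthonormal representations of graphs with stability number two, see Konyagin [11] and Alon [1]. Complements of Alon's graphs can be used to obtain our lower bound up to a constant factor. For the exact constant we glue affine planes along parallel classes. This idea is taken from the constructions of strongly regular graphs by Wallis [20], Fon-Der-Flaass [6], and Muzychuk [13].

### 1.3 Sketch of Results

Our main result is Prop. 1. For $k\ge3$ and nonnegative weights, $\lceil k(1+\sqrt k)/2\rceil$ frequencies always suffice. This is optimal when $k$ is a power of 4, and optimal up to a factor $1+o(1)$ in general. The inequalities with vertex weights of mixed sign are responsible, since $\lceil 9k/8\rceil$ frequencies suffice for the others (Remark 1).

Propositions 4 and 5 compare the two relaxations for the same $k$. We determine the exact factor by which the semidefinite relaxation must be shrunk towards its center to satisfy all hypermetric inequalities on any number of vertices. It equals $(k/16)^{1/3}+O(1)$, and the resulting comparison of bounds is best possible even for weights in $\{0,1,2\}$.

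Propositions 6 and 7 treat the linear relaxation, again for nonnegative weights. Here $k+1$ frequencies suffice. With the same fixed number $k$ of frequencies, however, the worst-case ratio of the linear to the semidefinite bound on $n$ vertices is $2^{2^{\Theta(n)}}$.

### 1.4 Preliminaries

Throughout, $k\ge3$ is an integer and $c=\sqrt{1-1/k}$. We write $x_+=\max\{x,0\}$. The identity and all-ones matrices are $I$ and $J$, and $\|M\|$ is the spectral norm. For $z\in\mathbb R^{\binom n2}$, let $Z$ be the symmetric matrix with unit diagonal and off-diagonal entries $z_{ij}$, and put $\tilde Z=Z-\frac1kJ$. The sum of $z$ over all pairs in a vertex set $Q$ is $z(E(Q))$.

## 2 Three Relaxations of Minimum k-Partition

An instance is a weighting $w$ of the edges of $K_n$. A graph stands for its 0/1 weighting. A partition into at most $k$ sets is encoded by setting $z_{ij}=1$ if $i$ and $j$ lie in the same set and $z_{ij}=0$ otherwise. Its cost is $\langle w,z\rangle$, and the convex hull of these vectors is $\mathcal P_{\le k}(K_n)$.

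The linear relaxation $\mathcal P^{LP}_{\le k}(K_n)$ consists of the $z\in[0,1]^{\binom n2}$ with

$$z_{hi}+z_{hj}-z_{ij}\le1\quad\text{for distinct }h,i,j, \tag{1}$$

$$z(E(Q))\ge1\quad\text{for }|Q|=k+1. \tag{2}$$

The semidefinite relaxation is

$$\Theta_{k,n}=\{z\mid z\ge0,\ \tilde Z\succeq0\}.$$

Call unit vectors $x_1,\dots,x_n$ *admissible* if all their scalar products are at least $\frac{-1}{k-1}$. The points of $\Theta_{k,n}$ are exactly those with $z_{ij}=\frac1k+c^2\langle x_i,x_j\rangle$ for some admissible vectors.

Let $b\in\mathbb Z^n$ have coordinate sum $\eta\ge0$, and let $r=\eta\bmod k$. By [5, Prop. 4], the *hypermetric inequality* [2] for $b$ can be written as

$$b^TZb\ \ge\ \frac{\eta^2}{k}+\sigma_k(\eta),\qquad \sigma_k(\eta)=\frac{r(k-r)}{k}\le\frac k4 . \tag{3}$$

The shifted version omits $\sigma_k(\eta)$, which is twice the shift in the normalization of [5]. The right-hand side of (3) equals $\eta$ if $\eta\le k$ and exceeds $\eta$ otherwise. Hence (3) implies $0\le z\le1$, the inequalities (1) and (2), and the *claw inequalities*

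$$\sum_{u\in T}z_{vu}-z(E(T))\le1\qquad(v\notin T). \tag{4}$$

Let $\mathcal H_{k,n}$ be the set of points satisfying all inequalities (3). Then

$$\mathcal P_{\le k}(K_n)\subseteq\mathcal H_{k,n}\subseteq\Theta_{k,n}\cap\mathcal P^{LP}_{\le k}(K_n).$$

We denote the minima of $\langle w,z\rangle$ over the three compact relaxations by $\mathrm{lp}_k(w)$, $\mathrm{sdp}_k(w)$, and $\mathrm{hyp}_k(w)$.

**Definition 1.** *The* price of the shift *$\mu(k)$ is the least integer $m\ge k$ such that $\mathrm{hyp}_m(w)\le\mathrm{sdp}_k(w)$ for all $n$ and all $w\ge0$.*

## 3 The Violation of a Single Hypermetric Inequality

We need estimates that take the signs of $b$ into account. Write $b=b^+-b^-$ with nonnegative vectors of disjoint support. We say that $b$ has *type* $(s,t)$ if $b^-$ sums to $s$ and $b^+$ sums to $t$. For integral $b$ we then have $\eta=t-s$ and $b^Tb\ge s+t$. Put

$$\varphi_k(s,t)=\Big(\sqrt{(t-t^2/k)_+}-cs\Big)_+^2 .$$

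The first lemma extends [5, Props. 6–8] to all $s\le t$.

**Lemma 1.** *Let $b\in\mathbb Z^n\setminus\{0\}$ have type $(s,t)$ with $s\le t$. Every $z\in\Theta_{k,n}$ satisfies*

$$b^T\tilde Zb\ge\varphi_k(s,t)\qquad\text{and}\qquad b^TZb\ge(\sqrt t-s)_+^2 .$$

*If $b\in\{\pm1\}^n$, then some $z\in\Theta_{k,n}$ attains the first bound.*

*Proof.* Since $z\ge0$, we have $(b^+)^TZb^+\ge t$. In the seminorm defined by $\tilde Z$, the vector $b^+$ thus has length at least $\sqrt{(t-t^2/k)_+}$, while $b^-$ has length at most $cs$. In the seminorm defined by $Z$, the corresponding numbers are $\sqrt t$ and $s$. The triangle inequality gives both bounds.

For equality, assign to the positive entries $t$ unit vectors with a common scalar product. As this product runs from $-1/(\max\{k,t\}-1)$ to 1, the length of their sum runs from $\sqrt{(t-t^2/k)_+}/c$ to $t$. Make this length as close to $s$ as possible. If $s\ge1$, assign to every negative entry the unit vector in the direction of the sum. It has positive scalar product with each of the $t$ vectors. So the family is admissible, and it gives $b^T\tilde Zb=\varphi_k(s,t)$. □

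**Lemma 2.** *Let $b\in\mathbb Z^n$ have coordinate sum $\eta\ge0$, and let $b^-$ sum to $s$. Every $z\in\Theta_{k,n}$ satisfies*

$$b^TZb\ge\eta-s(\sqrt k-1).$$

*Proof.* We use induction on $s$. The case $s=0$ follows from $z\ge0$. For $s\ge1$, obtain $b'$ by increasing a negative entry of $b$ by one. Its sum is $p=\eta+1$, and by induction

$$b'^T\tilde Zb'\ge p-p^2/k-(s-1)(\sqrt k-1).$$

Let $\psi(x)=(\sqrt{x_+}-c)_+^2$. The triangle inequality gives $b^T\tilde Zb\ge\psi(b'^T\tilde Zb')$. Since $\psi$ is nondecreasing and 1-Lipschitz,

$$b^T\tilde Zb\ge\psi(p-p^2/k)-(s-1)(\sqrt k-1).$$

It remains to show that $\delta:=\eta-\eta^2/k-\psi(p-p^2/k)$ is at most $\sqrt k-1$.

If $p\ge k$, then $\delta\le1-1/k\le\sqrt k-1$, because $k\ge3$. If $1\le p\le k-1$, then $p-p^2/k\ge c^2$. Expanding $\psi$ and putting $\tau=p/k$ yields

$$\delta+1=(2\tau-1)+\sqrt{k-1}\cdot2\sqrt{\tau(1-\tau)} .$$

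As $(2\tau-1)^2+4\tau(1-\tau)=1$, this is at most $\sqrt k$ by the Cauchy–Schwarz inequality. □

## 4 Comparing the Bounds

### 4.1 Additional Frequencies

**Proposition 1.** *For every $k\ge3$,*

$$\mu(k)\le\Big\lceil\frac{k(1+\sqrt k)}{2}\Big\rceil ,$$

*with equality if $k$ is a power of 4. As $k\to\infty$, $\mu(k)=(\frac12+o(1))\,k^{3/2}$.*

This follows from two more specific statements. The first passes between relaxations by an affine map, which is a common device (compare [8]).

**Proposition 2.** *If $m\ge k(1+\sqrt k)/2$ is an integer, then $\frac km\,\Theta_{k,n}\subseteq\mathcal H_{m,n}$ for all $n$. In particular, $\mathrm{hyp}_m(w)\le\frac km\,\mathrm{sdp}_k(w)$.*

*Proof.* Let $z\in\Theta_{k,n}$ and $\alpha=k/m$. The assumption gives $\alpha(\sqrt k-1)\le2(1-\alpha)$ and $\alpha<\frac34$. The matrix of $\alpha z$ is $Z'=\alpha Z+(1-\alpha)I$. For $b$ as in Lemma 2,

$$b^TZ'b\ge\alpha\big(\eta-s(\sqrt k-1)\big)+(1-\alpha)(\eta+2s)\ge\eta .$$

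If $\eta\le m$, this is the hypermetric inequality for $m$ frequencies. If $\eta>m$, then

$$b^TZ'b\ge\alpha\frac{\eta^2}{k}+(1-\alpha)\eta\ge\frac{\eta^2}{m}+\frac m4,$$

which suffices as well. □

**Proposition 3.** *Let $q$ be a prime power. Put $m_q=q^2(q+1)/2$ if $q$ is even and $m_q=q^2(q-1)/2$ if $q$ is odd. There is a graph $G$ with $\mathrm{sdp}_{q^2}(G)=0$ and $\mathrm{hyp}_m(G)>0$ for all $3\le m<m_q$.*

The graph is constructed in Sec. 5.1.

*Proof (of Prop. 1).* Proposition 2 gives the upper bound. If $q^2\le k$, then $\Theta_{q^2,n}\subseteq\Theta_{k,n}$, so Prop. 3 gives $\mu(k)\ge m_q$. If $k$ is a power of 4, take $q=\sqrt k$. In general, take the largest prime $q\le\sqrt k$, which is $(1-o(1))\sqrt k$ by the prime number theorem. □

*Remark 1.* If $m\ge9k/8$, then every $z\in\Theta_{k,n}$ satisfies all hypermetric inequalities for $m$ frequencies that have $b\ge0$. For $\eta\le m$ this is just $b^TZb\ge\eta$. For $\eta>m$ and $r=\eta\bmod m$, we have $8r(m-r)\le(m+r)^2\le\eta^2$. Hence $\eta^2/m+\sigma_m(\eta)\le9\eta^2/(8m)\le\eta^2/k\le b^TZb$.

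### 4.2 The Same Number of Frequencies

Let $W=\sum_{i<j}w_{ij}$. A uniformly random plan has expected cost $W/k$, so none of our bounds exceeds this value. We compare their distances from it. Define

$$\lambda_k=\sup\Big\{\frac{c^2(s+t)-\varphi_k(s,t)}{c^2(s+t)-\sigma_k(t-s)}\ \Big|\ s,t\in\mathbb Z,\ 0\le s\le t,\ s+t\ge2\Big\}. \tag{5}$$

The denominators are positive, because $\sigma_k(\eta)\le c^2\eta$ with equality only for $\eta\le1$. The choice $s=t=1$ shows that $\lambda_k\ge1$, and finiteness follows from the proof of Prop. 5.

**Proposition 4.** *For all $n$ and all real weights $w$,*

$$\frac Wk-\mathrm{sdp}_k(w)\le\lambda_k\Big(\frac Wk-\mathrm{hyp}_k(w)\Big). \tag{6}$$

*No smaller factor works for all $n$, even for weights in $\{0,1,2\}$.*

*Proof (of (6)).* Let $z\in\Theta_{k,n}$ and $\alpha=1/\lambda_k$, and put $z'_{ij}=\frac1k+\alpha(z_{ij}-\frac1k)$. Then $\tilde Z'=\alpha\tilde Z+(1-\alpha)c^2I$. For integral $b$ of a type occurring in (5), Lemma 1 gives

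$$b^T\tilde Z'b\ge\alpha\varphi_k(s,t)+(1-\alpha)c^2(s+t)\ge\sigma_k(t-s).$$

The hypermetric inequalities with $s+t\le1$ hold trivially. Thus $z'\in\mathcal H_{k,n}$, and choosing $z$ optimal proves (6). □

Optimality of the factor is shown in Sec. 5.2.

**Proposition 5.** *As $k\to\infty$, $\lambda_k=(k/16)^{1/3}+O(1)$.*

*Proof.* Put $\gamma=(k/16)^{1/3}$ and $\eta=t-s$. Write the quotient in (5) as $1+A/B$, where $B$ is its denominator and $A=\sigma_k(\eta)-\varphi_k(s,t)$.

If $\eta\ge k$, then $A\le k/4$ and $B\ge3k/4-1$, so $A/B\le1$. If $\eta<k$ and $s=0$, then $A=0$. Now let $\eta<k$ and $s\ge1$. Since $2s+\eta^2/k\ge2\eta/\sqrt k$,

$$B=2s+\frac{\eta^2}{k}-\frac{2s+\eta}{k}\ge\Big(1-\frac1k-\frac1{2\sqrt k}\Big)\Big(2s+\frac{\eta^2}{k}\Big). \tag{7}$$

Apply the second bound of Lemma 1 at a point attaining the first. This gives $\varphi_k(s,t)+\eta^2/k\ge(\sqrt\eta-s)_+^2$. With $u=\sqrt\eta$ and $s'=\min\{s,u\}$, we obtain

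$$A\le2s'u-s'^2\le2\gamma s+(u-\gamma)_+^2\le2\gamma s+\frac{u^4}{16\gamma^2}=\gamma\Big(2s+\frac{\eta^2}{k}\Big),$$

where we used $u-\gamma\le u^2/(4\gamma)$. By (7), $A/B\le\gamma+O(1)$.

Conversely, take $s=\lceil\gamma\rceil$ and $t=4s^2$. For large $k$ we have $\eta<k$ and $\eta^2/k=s+O(1)$. Moreover, $\sigma_k(\eta)=4s^2+O(s)$ and $\varphi_k(s,t)=s^2+O(s)$. Hence $A=3s^2+O(s)$ and $B=3s+O(1)$, so $A/B=\gamma+O(1)$. □

Thus, up to an additive constant, the factor is determined by 2-partition inequalities with sides of sizes about $\gamma$ and $4\gamma^2$.

### 4.3 The Linear Relaxation

**Proposition 6.** *For $n>k$ and $w\ge0$,*

$$\mathrm{lp}_{k+1}(w)\le\mathrm{sdp}_k(w)\qquad\text{and}\qquad \mathrm{lp}_k(w)\le(12k^2)^{2^{n-k}}\,\mathrm{sdp}_k(w).$$

*Proof.* Let $z\in\Theta_{k,n}$. For the first claim we show that $z'=\min\{z,\frac12\}$ lies in $\mathcal P^{LP}_{\le k+1}(K_n)$. The triangle inequalities are clear. From $\tilde Z\succeq0$ we get $z(E(Q))\ge|Q|(|Q|-k)/(2k)$ for every $Q$.

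Let $|Q|=k+2$. If no entry within $Q$ is truncated, then $z'(E(Q))>1$. If at least two are truncated, they contribute at least 1. If exactly one is truncated, it contributes $\frac12$, and deleting one of its ends leaves $k+1$ vertices that contribute more than $\frac12$.

For the second claim, write $Z$ as the Gram matrix of unit vectors $v_i$. Suppose that $z\le\tau$ on all pairs of a $(k+1)$-set, except possibly on $\{i,j\}$. Let $b$ be $\frac12$ on $i$ and $j$, and 1 on the rest of this set. Then $k\le b^TZb\le k-\frac12(1-z_{ij})+k^2\tau$, and therefore

$$\|v_i-v_j\|^2\le4k^2\tau. \tag{8}$$

Put $\Delta_p=(12k^2)^{1-2^{n-k-p}}$ for $0\le p\le n-k$. Then $\Delta_0<\frac12$, $\Delta_{p+1}=\sqrt{12k^2\Delta_p}$, and $\Delta_{n-k}=1$.

Start with the partition into singletons. Call two classes *separated* if some pair between them has $z\le\Delta_0$. As long as there are $k+1$ classes in which all pairs except possibly one pair $\{C,D\}$ are separated, merge $C$ and $D$.

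After $p$ merges, the vectors of each class have diameter at most $\Delta_p$. Indeed, given this for $p$, any two vertices in separated classes have $z\le\Delta_0+2\Delta_p\le3\Delta_p$. By (8), all distances between $C$ and $D$ are then at most $\Delta_{p+1}$. There are at most $n-k$ merges, so $z\ge\frac12$ inside each final class.

Let $z'$ be 1 inside the final classes, 0 between separated classes, and $\frac12$ elsewhere. If $z'_{hi}=1$, then $z'_{hj}=z'_{ij}$, and (1) follows. A $(k+1)$-set either meets some class twice or meets at least two non-separated pairs of classes, so (2) holds. Finally, $z'_{ij}>0$ implies $z_{ij}>\Delta_0$. Thus $z'\le z/\Delta_0$, which proves the claim. □

A repeated loss of square roots is familiar from error bounds for semidefinite systems [18]. The next proposition, proved in Sec. 5.3, shows that it really occurs here.

**Proposition 7.** *For every $k\ge3$ and every integer $L\ge1$, there is a graph $G$ on $k+6L+1$ vertices with*

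$$\mathrm{lp}_k(G)\ge\frac1{2L+1}\qquad\text{and}\qquad 0<\mathrm{sdp}_k(G)\le2^{1-2^L}.$$

Isolated vertices change neither bound. For fixed $k$, the worst-case ratio $\mathrm{lp}_k/\mathrm{sdp}_k$ over nonnegative weights on $n$ vertices is therefore $2^{2^{\Theta(n)}}$.

## 5 Proving the Tightness Results

### 5.1 Gluing Affine Planes

We construct a graph with a distinguished set of *linked* pairs. Semidefiniteness forces any solution of cost zero to average about $q/m$ or more on these pairs. Claws with $t$ leaves cover the linked pairs almost evenly and force an average of about $1/t$ or less.

*Proof (of Prop. 3).* A nondegenerate conic in the projective plane over $\mathbb F_q$, together with its nucleus if $q$ is even, has no three collinear points and misses some line [9]. So there are points $o_0=0,o_1,\dots,o_d\in\mathbb F_q^2$, no three collinear, where $d=q+1$ for even $q$ and $d=q$ for odd $q$. Put $h=\lfloor q/2\rfloor$ and $t=dh$. Then $m_q=qt$.

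Let $\mathcal L$ be a set of $q+1$ pairwise non-proportional nonzero linear forms on $\mathbb F_q^2$. For $i\ne j$, let $\ell_{ij}\in\mathcal L$ be the form vanishing on $o_i-o_j$. For fixed $i$, these $d$ forms are distinct.

Let $F\supseteq\mathbb F_q$ be a finite field of large order $g$, and extend the forms to $F^2$. A *line* will mean a level set in $F^2$ of a form in $\mathcal L$. Each point is on $q+1$ lines, and two points are on at most one common line. Constants in $O(\cdot)$ depend only on $q$.

*The graph.* For all $P\in F^2$ and $\ell\in\mathcal L$, choose a permutation $\pi_{P,\ell}$ of $\mathbb F_q$. The vertex set of $G$ is $F^2\times\mathbb F_q^2$, and $\{P\}\times\mathbb F_q^2$ is the *fiber* of $P$. The vertex $(P,x)$ lies *over* each line through $P$. On the line belonging to $\ell$ it has the *label* $\pi_{P,\ell}(\ell(x))$.

Two vertices are adjacent if they have different labels on some line over which both lie. They are *linked* if they belong to different fibers and have the same label on such a line. Two vertices of one fiber agree in exactly one of their $q+1$ labels, so each fiber is a clique.

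*The semidefinite bound.* For every line $\beta$ take unit vectors $f_{\beta,y}$, $y\in\mathbb F_q$, with pairwise scalar product $\frac{-1}{q-1}$. Use orthogonal spaces for different lines. Assign to a vertex the sum of the $q+1$ vectors given by its lines and labels, divided by $\sqrt{q+1}$.

Within a fiber, the scalar product is $\frac1{q+1}\big(1-\frac q{q-1}\big)=\frac{-1}{q^2-1}$. Between fibers it is $\frac{-1}{q^2-1}$ for adjacent vertices, $\frac1{q+1}$ for linked vertices, and 0 otherwise. Hence the vectors are admissible for $k=q^2$, and $\mathrm{sdp}_{q^2}(G)=0$ for every choice of the permutations.

*Stars.* A *star* consists of a vertex $v=(P,x)$, an element $\xi\in F\setminus\{0\}$, and a clique $T$ of $G$ made up of $h$ vertices linked to $v$ from each of the fibers of $P+\xi o_1,\dots,P+\xi o_d$. Thus $|T|=t$. Let $N(v,u)$ be the number of stars with center $v$ and $u\in T$.

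Let $\mathcal B$ be the set of the $dg$ lines belonging to $\ell_{01},\dots,\ell_{0d}$. If $N(v,u)>0$, then $v$ and $u$ are linked over exactly one line of $\mathcal B$. We now choose all permutations independently and uniformly at random.

*The expected number of stars.* Fix $\beta\in\mathcal B$, belonging to $\ell_{0i}$, and condition on all $\pi_{P,\ell}$ with $P\in\beta$. This determines which pairs over $\beta$ are linked. Let $(v,u)$ be such an ordered pair. Its fibers are those of $P$ and $P+\xi o_i$ for a unique $P$ and a unique $\xi\neq0$. Every star counted by $N(v,u)$ uses this $\xi$.

Write $P_j=P+\xi o_j$. The points $P_j$ with $j\notin\{0,i\}$ are not on $\beta$, and we call them the *outer points* of $(v,u)$. Under our conditioning, $N(v,u)$ depends only on the permutations at the outer points.

Reveal $\pi_{P_j,\ell_{0j}}$ for each outer point. For every $1\le j\le d$ we then know the $q$ vertices in the fiber of $P_j$ that are linked to $v$. Their second coordinates form a level set of $\ell_{0j}$, on which every other form of $\mathcal L$ is injective. There are $\binom{q-1}{h-1}\binom qh^{d-1}$ ways to select $h$ of these vertices in each fiber so that $u$ is selected.

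A selection is a clique if and only if, for all $1\le j<l\le d$, the selected vertices at $P_j$ and at $P_l$ have disjoint label sets on the line through these two points. Both label sets have size $h$, and they depend only on $\pi_{P_j,\ell_{jl}}$ and $\pi_{P_l,\ell_{jl}}$. At least one of these two permutations is still uniformly random, and different pairs $\{j,l\}$ involve different permutations. So the events are independent, each with probability $\binom{q-h}h/\binom qh$. The conditional expectation of $N(v,u)$ is therefore

$$\nu=\binom{q-1}{h-1}\binom qh^{d-1}\left(\binom{q-h}h\Big/\binom qh\right)^{\binom d2}>0,$$

which depends only on $q$.

*The deviation.* Let $M_\beta$ be the square matrix indexed by the $gq^2$ vertices over $\beta$, with entry $N(v,u)-\nu$ at linked pairs and 0 elsewhere. Its entries are $O(1)$ and have conditional mean zero. We have

$$\|M_\beta\|^4\le\operatorname{tr}\big((M_\beta M_\beta^T)^2\big)=\sum_{v,u,v',u'}M_\beta(v,u)M_\beta(v',u)M_\beta(v',u')M_\beta(v,u').$$

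For $j\notin\{0,i\}$ we have $\ell_{0i}(o_j)\ne0$, so $j$ and the point $P+\xi o_j$ determine $\xi$ and $P\in\beta$. Each linked pair over $\beta$ thus shares an outer point with only $O(1)$ such pairs.

A term of the sum has conditional mean zero unless $(v,u)$ shares an outer point with one of the other three pairs. In that case, given $(v,u)$, one of $v'$ and $u'$ has only $O(1)$ possible values. So $O(g^3)$ terms remain, and $\mathbb E\|M_\beta\|=O(g^{3/4})$. We fix permutations for which

$$\sum_{\beta\in\mathcal B}\|M_\beta\|=O(g^{7/4}). \tag{9}$$

*The hypermetric bound.* Suppose that $m<qt$ and that $z\in\mathcal H_{m,n}$ vanishes on all edges of $G$. For every star, (4) gives $\sum_{u\in T}(z_{vu}-\frac1t)\le0$. Summing over the stars yields

$$\sum_{v,u}N(v,u)\Big(z_{vu}-\frac1t\Big)\le0. \tag{10}$$

Let $Z_\beta$ be the principal submatrix of $Z$ on the vertices over $\beta$. Since $Z\succeq\frac1mJ$, its entries sum to at least $g^2q^4/m$. Distinct vertices over $\beta$ are adjacent or linked, and there are $g(g-1)q^3$ ordered linked pairs. Using $m\le qt-1$, we get

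$$\sum_{(v,u)\text{ linked over }\beta}\Big(z_{vu}-\frac1t\Big)\ge\frac{g^2q^4}{m}-gq^2-\frac{g^2q^3}{t}\ge\frac{g^2q^2}{t^2}-gq^2 .$$

For $Y\succeq0$ we have $|\langle M_\beta,Y\rangle|\le\|M_\beta\|\operatorname{tr}Y$. Applying this to $Z_\beta$ and to $J$ gives $|\langle M_\beta,Z_\beta-\frac1tJ\rangle|\le2gq^2\|M_\beta\|$. By (9), the left-hand side of (10) is at least

$$\nu\,dg\Big(\frac{g^2q^2}{t^2}-gq^2\Big)-O(g^{11/4}).$$

This is positive for large $g$, a contradiction. □

Apart from $Z\succeq\frac1mJ$, the proof uses only claw inequalities whose leaves form a clique of $G$. These are the cuts on a clique and one further vertex from [16]. When $k$ is a power of 4, they alone already force the full price $\mu(k)$.

### 5.2 Removing Negative Weights

*Proof (of the optimality in Prop. 4).* Fix $(s,t)$ as in (5) and $b\in\{\pm1\}^{s+t}$ of this type. Let $x_1,\dots,x_{s+t}$ be admissible vectors attaining the first bound of Lemma 1. Let $x$ be their sum, and let $p\ge\|x\|$ be a positive integer.

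Take unit vectors $f_1,\dots,f_k$, orthogonal to all $x_i$, with pairwise scalar product $\frac{-1}{k-1}$. They sum to zero. Put

$$y_j=-\frac{x}{kp}+\sqrt{1-\frac{\|x\|^2}{k^2p^2}}\;f_j .$$

These are unit vectors with $\langle y_j,x_i\rangle\ge-\frac1k$ and $\langle y_j,y_l\rangle\ge\frac{-1}{k-1}$.

Take $R$ copies of each $x_i$ and $pR$ copies of each $y_j$. This is an admissible family of $n=(s+t+kp)R$ vectors with sum zero. A pair consisting of a copy of $x_i$ and a copy of $x_j$, $i\ne j$, gets weight $1+b_ib_j$. All other pairs get weight 1.

Let $U$ contain one uniformly random copy of each $x_i$, chosen independently. For every $z$,

$$2\Big(\frac Wk-\langle w,z\rangle\Big)=c^2n-\mathbf 1^T\tilde Z\mathbf 1+R^2\Big(c^2(s+t)-\mathbb E\,b^T\tilde Z_{UU}\,b\Big).$$

At the point of $\Theta_{k,n}$ given by our vectors, the right-hand side equals $c^2n+R^2\big(c^2(s+t)-\varphi_k(s,t)\big)$. On $\mathcal H_{k,n}$ it is at most $c^2n+R^2\big(c^2(s+t)-\sigma_k(t-s)\big)$. As $R\to\infty$, the ratio of these numbers tends to the quotient in (5). □

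### 5.3 A Chain of Near-Cliques

*Proof (of Prop. 7).* Let $N=2L+1$. Start with an edge $A_0B_0$. For $i=1,\dots,N$, add vertices $A_i$ and $D_i$, each adjacent to $A_{i-1}$ and $B_{i-1}$, and a vertex $B_i$ adjacent to $D_i$. Identify $B_N$ with $A_N$. Finally, add a set $S$ of $k-3$ vertices, each adjacent to all other vertices. The resulting graph $G$ has $k+6L+1$ vertices.

*The linear bound.* Let $z\in\mathcal P^{LP}_{\le k}(K_n)$, and let $\varepsilon$ be its sum over the edges of $G$ other than $A_0B_0$. Read $z_{A_NB_N}$ as 1. Combine (2) for $S\cup\{A_{i-1},B_{i-1},A_i,D_i\}$ with $z_{A_iB_i}+z_{A_iD_i}-z_{B_iD_i}\le1$. This gives

$$z_{A_iB_i}\le z_{A_{i-1}B_{i-1}}+\varepsilon .$$

Hence $1\le z_{A_0B_0}+N\varepsilon$, so $\mathrm{lp}_k(G)\ge1/N$. Proposition 6 now gives $\mathrm{sdp}_k(G)>0$.

*The semidefinite bound.* If $Z\succeq\frac13J$, then $Z\oplus I_{k-3}\succeq\frac1kJ$ by the Cauchy–Schwarz inequality. So we may assume $k=3$. We use the same name for a vertex and its vector.

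Choose unit vectors $A_0,B_0$ at angle $120^\circ-2\theta_0$, where $0<\theta_0<60^\circ$. Suppose that $A_{i-1}$ and $B_{i-1}$ are at angle $120^\circ-2\theta_{i-1}$. Let $p_i$ be the unit vector opposite to their sum, and define $\theta_i\in(0,60^\circ)$ by

$$2\cos\theta_i\,\cos(60^\circ-\theta_{i-1})=1. \tag{11}$$

Consider the plane spanned by $p_i$ and a direction orthogonal to all earlier vectors. In it, place $D_i,A_i,B_i$ at angles $-\theta_i$, $\theta_i$, $120^\circ-\theta_i$ from $p_i$. In the last step omit $B_N$. By (11), every edge except $A_0B_0$ and $A_ND_N$ has scalar product $-\frac12$ and costs nothing.

We check admissibility. The angles among $D_i,A_i,B_i$ are at most $120^\circ$. Let $y$ be an earlier vector. Then $\langle B_i,y\rangle=\cos(120^\circ-\theta_i)\langle p_i,y\rangle\ge-\frac12$, and $\langle A_i,y\rangle=\langle D_i,y\rangle=\cos\theta_i\langle p_i,y\rangle$. It thus suffices to show $\langle-p_i,y\rangle\le\frac12$ for $i\ge2$ and $y\notin\{A_{i-1},B_{i-1}\}$.

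The vector $-p_i$ lies in the previous plane at angle $60^\circ$ from $p_{i-1}$. Its scalar product with $D_{i-1}$ is $\cos(60^\circ+\theta_{i-1})$, and with any still earlier $y$ it is $\frac12\langle p_{i-1},y\rangle$. Both are at most $\frac12$.

Put $\zeta_i=z_{A_iB_i}=\frac13\big(4\cos^2(60^\circ-\theta_i)-1\big)\in(0,1)$ for $i<N$. By (11), $\tan\theta_i=\sqrt{3\zeta_{i-1}}$, and consequently

$$\zeta_i=\frac{2\big(\sqrt{\zeta_{i-1}}+\zeta_{i-1}\big)}{1+3\zeta_{i-1}}=1-\frac{\big(1-\sqrt{\zeta_{i-1}}\big)^2}{1+3\zeta_{i-1}},\qquad z_{A_ND_N}=\frac{1-\zeta_{2L}}{1+3\zeta_{2L}} .$$

In particular, $\zeta_i\ge\sqrt{\zeta_{i-1}}$ and $1-\zeta_i\le(1-\zeta_{i-1})^2$. Choose $\theta_0$ so that $\zeta_0=2^{-2^L}$. Then $\zeta_L\ge\frac12$ and $1-\zeta_{2L}\le2^{-2^L}$. The total cost is $\zeta_0+z_{A_ND_N}\le2^{1-2^L}$. □

## 6 Conclusion

Small violations of single inequalities do not keep the semidefinite bound within a moderate factor of even the linear bound. The explanation proposed in [5] does lead to guarantees independent of the network size, provided the loss is measured in frequencies or relative to a random plan. For nonnegative weights, the worst case is $(\frac12+o(1))k^{3/2}$ frequencies in the first measure and a factor $(k/16)^{1/3}+O(1)$ in the second. In both, the decisive inequalities are 2-partition inequalities with very unequal sides.

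The graphs of Prop. 3 are very large, and we make no claim about typical planning instances. Two questions remain open. What is the exact value of $\mu(k)$ when $k$ is not a power of 4? And how large can the ratio in Prop. 7 be once the triangle inequalities are added to $\Theta_{k,n}$?
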